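# Unbiased multilevel nested simulation for continuously monitored risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the probability that a conditional expectation $\mathrm E[X_t\mid Y_t]$ reaches a threshold at some time in a closed set, which may be one date, many dates or an interval. In finance, this is the probability that a portfolio which can only be valued by simulation breaches a loss limit. We assume that the risk factors $Y$ form a Brownian motion and that the conditional expectation is a $C^2$ function of $(t,Y_t)$, of at most exponential growth and non-degenerate near the threshold. The inner samples must have all moments and be Hölder continuous in mean square under common random numbers, which allows discontinuous payoffs. We construct an unbiased estimator whose variance and expected work are finite, with bounds that do not depend on the monitoring set. A root mean-squared error $\varepsilon$ therefore costs $O(\varepsilon^{-2})$, which is the optimal order. For a single date, and under these assumptions, this removes both the bias and the factor $|\log\varepsilon|^2$ of adaptive multilevel Monte Carlo. The main tool is a control variate obtained by rotating the outer scenario through a small angle. Under additional non-degeneracy conditions, the Value-at-Risk and Conditional Value-at-Risk of the maximum loss also cost $O(\varepsilon^{-2})$.

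## 1. Introduction

This paper is concerned with the computation of

$$
\eta=\mathrm P\Big[\max_{t\in\mathcal T}\mathrm E[X_t\mid Y_t]\ge 0\Big],\tag{1.1}
$$

where $\mathcal T\subset[0,1]$ is a non-empty closed set of monitoring times. Here $Y_t$ is a vector of risk factors, and $\mathrm E[X_t\mid Y_t]$ is the mark-to-market loss of a portfolio in excess of a limit. The choice $\mathcal T=\{1\}$ gives the usual probability of a large loss. The choice $\mathcal T=[0,1]$ gives its intra-horizon version [3], which is the relevant quantity when a breach at any moment triggers a margin call or a liquidation.

Most of the literature concerns a single date. Gordy and Juneja [13] showed that nested Monte Carlo reaches a root mean-squared (RMS) error $\varepsilon$ at cost $O(\varepsilon^{-3})$. Broadie, Du and Moallemi [5] lowered the exponent to $5/2$ by spending more inner samples on scenarios near the threshold. Giles and Haji-Ali [11] combined this idea with multilevel Monte Carlo (MLMC) and obtained $O(\varepsilon^{-2}|\log\varepsilon|^2)$. The general adaptive framework of [15] gives the same complexity, as does the recent analysis of preintegration by Xu and Wang [21], who assume a smooth loss that is monotone in one risk factor. For the Value-at-Risk (VaR), adaptive multilevel stochastic approximation costs $O(\varepsilon^{-2}|\log\varepsilon|^{5/2})$ [9].

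The logarithms in [11, 15, 21] arise because the bound on the variance of a level decreases exactly as fast as the work increases. The same balance prevents the randomisation of Rhee and Glynn [17] from giving an unbiased estimator with finite variance and finite expected work. Continuous monitoring adds a larger difficulty. A uniform grid of $n$ dates has a bias of order $n^{-1/2}$ [6], so a direct approach revalues the portfolio at about $\varepsilon^{-2}$ dates in every scenario.

Our main result, Theorem 2.3, overcomes both difficulties. It gives an unbiased estimator of (1.1) whose variance and expected work are bounded uniformly in $\mathcal T$. To our knowledge, no such estimator was known even for one date. The assumptions are stronger than those of [11]: we use Gaussian risk factors, a smooth conditional expectation, all moments of the inner samples, and the same inner random numbers in nearby scenarios. The method needs no monotonicity and evaluates no derivatives.

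The starting point is a contrast in [11]. Antithetic sampling does not improve the variance rate for the step function $\mathrm H(x)=\mathbf 1_{x\ge0}$. For the function $x^+=\max(x,0)$, which appears in the Conditional Value-at-Risk (CVaR), it gives faster decay than is needed. We use this surplus to pay for a finite difference. If the scenario is rotated slightly towards an independent copy, the fine and coarse loss estimates move with almost the same slope. The antithetic difference for $\mathrm H$ is then almost the derivative, along the rotation, of the antithetic difference for $x^+$ divided by that slope. Since the rotation preserves the law of the scenario, every increment along it has mean exactly zero and can be subtracted as a control variate.

Several ingredients are borrowed. Control variates from integration by parts go back at least to [2], and Malliavin integration by parts was used in [1] to smooth payoffs in MLMC. Our construction is a derivative-free analogue that acts on a level difference. Path branching [12] is another way of treating a discontinuity, for digital options. The rotation is the Maurey–Pisier device [16]. Antithetic differences of nested averages appear in [4, 7], and in [10] for a maximum over finitely many decisions. Adaptive search for the extremum of a Brownian path is studied in [8, 14], and with noisy values in [20]. The screening of scenarios follows [5, 11].

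Section 2 presents the estimator and its analysis. Section 3 checks the assumptions for the model problem of [11] and for a class of option portfolios. Section 4 treats VaR and CVaR, and Section 5 discusses the limits of the results.

## 2. Nested estimators for the maximum loss

### 2.1. Setting

Let $Y$ be a Brownian motion in $\mathbb R^d$ with $Y_0=0$ and $\mathrm{Cov}(Y_t)=tQ$, scaled so that $\operatorname{tr}Q\le1$. Let $(\mathcal F_t)$ be its filtration. An inner sample is $X_t=F(t,Y_t,Z)$, where $Z$ is independent of $Y$. We may evaluate $F$ at several points $(t,y)$ with the same $Z$, and the *work* is the number of evaluations of $F$. Write

$$
v(t,y)=\mathrm E[F(t,y,Z)],\qquad R=F-v,\qquad L_t=v(t,Y_t),\qquad g=\max_{t\in\mathcal T}L_t ,
$$

so that $\eta=\mathrm E[\mathrm H(g)]$. The symbol $\nabla$ denotes the gradient in $y$.

**Assumption 2.1.** The function $v$ is $C^2$ on $[0,1]\times\mathbb R^d$, and its first and second derivatives have norm at most $Ke^{K|y|}$. There is $\lambda\in(0,1]$ such that $v(0,0)\le-2\lambda$ and

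$$
|Q^{1/2}\nabla v(t,y)|\ge\lambda e^{-K|y|}\tag{2.1}
$$

whenever $t\in\mathcal T$ and $|v(t,y)|\le\lambda$.

The condition on $v(0,0)$ says that the limit is not breached initially. It is no restriction when $\mathcal T=\{1\}$, because a multiple of $1-t$ can be added to $F$.

**Assumption 2.2.** For every $q<\infty$ we have $\|R(t,y,Z)\|_{L^q}\le K_qe^{K|y|}$. For some $\beta\in(0,1]$,

$$
\|R(t,y,Z)-R(t',y',Z)\|_{L^2}\le Ke^{K(|y|+|y'|)}\big(|t-t'|^{1/2}+|y-y'|\big)^\beta .
$$

Constants $C$, and those in $O(\cdot)$, depend on the problem only through $K$, $(K_q)$, $\lambda$ and $\beta$. They do not otherwise depend on $\mathcal T$ or $d$.

Level $\ell$ uses $2^\ell$ inner samples and the parameters

$$
h_\ell=2^{-\ell/2},\qquad \Lambda_\ell=h_\ell^{-\beta/500},\qquad b_\ell=\Lambda_\ell^{-10},\qquad \delta_\ell=b_\ell h_\ell .\tag{2.2}
$$

Thus $h_\ell$ is the size of the inner sampling error, $\Lambda_\ell$ is a slowly growing safety factor, $b_\ell$ is a cut-off for small slopes and $\delta_\ell$ is the rotation angle. We drop the subscript when the level is $\ell$.

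### 2.2. Searching for the maximum

For $j\ge0$, let $\mathcal T_j$ contain the first point of $\mathcal T$ in each interval $[i2^{-j},(i+1)2^{-j})$ that meets $\mathcal T$. For $t\in\mathcal T$, let $\pi_j(t)$ be the point of $\mathcal T_j$ in the same interval as $t$. The *children* of $t\in\mathcal T_{j-1}$ are the points $t'\in\mathcal T_j$ with $\pi_{j-1}(t')=t$. There are at most two, and $t$ is one of them.

**Algorithm 1** (level-$\ell$ search). The input is a path $Y$ and samples $Z_1,\dots,Z_{2^\ell}$. The values $\widehat L_t=2^{-\ell}\sum_nF(t,Y_t,Z_n)$ are computed as they are needed.

1. Set $\mathcal B_0=\mathcal T_0$.
2. For $j=1,\dots,2\ell$, let $\mathcal B_j$ consist of the $\lceil\Lambda_\ell^4\rceil$ children of points of $\mathcal B_{j-1}$ with the largest $\widehat L_t$. Keep all of them if there are fewer, and break ties by time.
3. Return $\widehat g_\ell=\max_{t\in\mathcal B_{2\ell}}\widehat L_t$.

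The work is $O((\ell+1)\Lambda^4h^{-2})$. The path is needed only at the visited times, where it can be generated by Brownian bridge sampling. Since each point is its own child, the best value in $\mathcal B_j$ never decreases with $j$.

### 2.3. A control variate for MLMC

Let $Y'$ be an independent copy of $Y$, and put

$$
Y^\theta=Y\cos\theta+Y'\sin\theta,\qquad L^\theta_t=v(t,Y_t^\theta),\qquad g(\theta)=\max_{t\in\mathcal T}L_t^\theta .
$$

The family $(Y^\theta)_{\theta\in\mathbb R}$ is stationary in $\theta$.

For $\ell\ge1$, draw $Z_1,\dots,Z_{2^\ell}$ once and use them at every angle. Let $\widehat g^{\,\mathrm f}(\theta)$ be the output of the level-$\ell$ search on $Y^\theta$. Let $\widehat g^{\,1}(\theta)$ and $\widehat g^{\,2}(\theta)$ be the outputs of the level-$(\ell-1)$ search on $Y^\theta$ with the first and second half of the samples, and let $m(\theta)$ be their average. Define

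$$
\begin{aligned}
D(\theta)&=\mathrm H(\widehat g^{\,\mathrm f}(\theta))-\tfrac12\mathrm H(\widehat g^{\,1}(\theta))-\tfrac12\mathrm H(\widehat g^{\,2}(\theta)),\\
A(\theta)&=m(\theta)^+-\tfrac12\widehat g^{\,1}(\theta)^+-\tfrac12\widehat g^{\,2}(\theta)^+ .
\end{aligned}
$$

For a single date, these are the antithetic differences used in [11] for the probability and for CVaR. Note that $|A|\le\frac14|\widehat g^{\,1}-\widehat g^{\,2}|$, and that $A=0$ if $\widehat g^{\,1}$ and $\widehat g^{\,2}$ have the same sign.

With the regularised reciprocal $\chi(x)=x/\max(x^2,b^2\delta^2)$, set

$$
\Psi(\theta)=A(\theta)\,\chi\big(m(\theta+\delta)-m(\theta)\big),\qquad
G_\ell(\theta)=D(\theta)-\big(\Psi(\theta+\delta)-\Psi(\theta)\big).\tag{2.3}
$$

The level estimator is $G_\ell=G_\ell(0)$, which takes seven searches. By stationarity $\mathrm E[\Psi(\delta)]=\mathrm E[\Psi(0)]$, and hence

$$
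\mathrm E[G_\ell]=\mathrm E[\mathrm H(\widehat g_\ell)]-\mathrm E[\mathrm H(\widehat g_{\ell-1})].\tag{2.4}
$$

This identity is exact, however poorly the searches perform.

### 2.4. Adaptive sampling

#### 2.4.1. Algorithm

Most scenarios are far from the threshold and have $G_\ell=0$. Cheaper searches can recognise them. To avoid bias, a rejected scenario is still evaluated with a small probability.

**Algorithm 2** (screened estimator on level $\ell\ge1$).

1. Draw $Y$. For $k=\lceil\ell/2\rceil,\dots,\ell$, compute $\widehat g_k$ on $Y$ with fresh inner samples. If $|\widehat g_k|>7\Lambda_kh_k$, reject $Y$ and leave the loop.
2. If $Y$ was not rejected, return $\widetilde G_\ell=G_\ell$.
3. Otherwise, return $\widetilde G_\ell=G_\ell/h$ with probability $h$, and $\widetilde G_\ell=0$ with probability $1-h$.

By construction $\mathrm E[\widetilde G_\ell]=\mathrm E[G_\ell]$. Put $\widetilde G_0=\mathrm H(\widehat g_0)$. Following [17], we draw one level $\ell\ge0$ with probability $p_\ell\propto h_\ell\Lambda_\ell^{-6}$ and return

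$$
\widehat\eta=\widetilde G_\ell/p_\ell .\tag{2.5}
$$

Of the constants in the assumptions, only $\beta$ is used by the algorithm.

#### 2.4.2. Numerical analysis

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and let $W_\ell$ be the expected work of $\widetilde G_\ell$. Then*

$$
\mathrm E[\widetilde G_\ell^2]=O(h_\ell\Lambda_\ell^{-7}),\qquad W_\ell=O\big((\ell+1)\Lambda_\ell^5h_\ell^{-1}\big).\tag{2.6}
$$

*The estimator (2.5) satisfies $\mathrm E[\widehat\eta]=\eta$. Its variance and expected work are bounded by a constant that depends only on $K$, $(K_q)$, $\lambda$ and $\beta$. Hence an average of independent copies has RMS error $\varepsilon$ for expected work $O(\varepsilon^{-2})$.*

*Comment.* The ordinary central limit theorem applies to this average. The order $\varepsilon^{-2}$ cannot be improved over the class. Indeed, for $d=1$, $Q=1$, $\mathcal T=\{1\}$ and $F=y-2+\phi(Z)$ with $|\phi|\le1$, computing $\eta$ is equivalent to computing the mean of an arbitrary bounded random variable.

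The proof uses five lemmas. Put $M=\sup_t(|Y_t|+|Y_t'|)$. Because $\operatorname{tr}Q\le1$, we have $\mathrm P[M>x]\le Ce^{-x^2/C}$ and $\|Y_t-Y_{t'}\|_{L^q}\le C_q|t-t'|^{1/2}$ in every dimension.

The first lemma gives the analogue of the bounded density condition of [11]. It also shows that two separate near-misses are much rarer than one. Let $\mathrm{Tie}(x,w)$ be the event that $g\le x$ and that $L_t,L_{t'}\ge-x$ for some $t,t'\in\mathcal T$ with $t'-t>w$.

**Lemma 2.4.** *For $0<x\le\lambda$, $0<w\le1$ and non-empty closed $S\subset\mathcal T$,*

$$
\mathrm P\big[|\max\nolimits_SL|\le x\big]\le Cx,\qquad \mathrm P[\mathrm{Tie}(x,w)]\le Cx^{15/8}w^{-2}.
$$

*Proof.* Suppose first that $S\subset[u+w,1]$, and let $B\in\mathcal F_u$. In this proof only, rotate just the increments after time $u$:

$$
Y_t^\theta=Y_{t\wedge u}+(Y_t-Y_{t\wedge u})\cos\theta+(Y'_t-Y'_{t\wedge u})\sin\theta .
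$$

Take $\Gamma=Ce^{CM}$ with $C$ so large that, for all $t$ and $\theta$, we have $|\partial_\theta^2L_t^\theta|\le\Gamma$ and $\lambda e^{-K|Y_t^\theta|}\ge1/\Gamma$. The variable $\Gamma$ has all moments. Put $\sigma=\sqrt w/\Gamma$. Let $\Theta$ be the set of $\theta\in[0,1]$ for which some maximiser $t$ of $L^\theta$ over $S$ satisfies $|L_t^\theta|\le x$ and $\partial_\theta L_t^\theta\ge\sigma$.

For fixed $\theta$, the path $\partial_\theta Y^\theta$ is independent of $Y^\theta$. Given $Y^\theta$, the derivative $\partial_\theta L_t^\theta$ at the first maximiser is therefore centred normal with variance $(t-u)|Q^{1/2}\nabla v|^2$. It exceeds its standard deviation with probability above $0.15$. Given $\mathcal F_u$, the paths $Y^\theta$ and $Y$ have the same law, so (2.1) yields

$$
\mathrm P[B,\ \theta\in\Theta]\ge0.15\,\mathrm P\big[B,\ |\max\nolimits_SL|\le x\big].
$$

Let $\theta<\theta'$ be points of $\Theta$ with $\theta'-\theta\le\sigma/\Gamma$, and let $t$ be the maximiser associated with $\theta$. Taylor's theorem gives $x\ge L_t^{\theta'}\ge-x+\sigma(\theta'-\theta)/2$, so $\theta'-\theta\le4x/\sigma$. Covering $[0,1]$ by intervals of length $\sigma/\Gamma$ shows that $\Theta$ has measure at most $8\Gamma^3x/w$. Integration over $\theta$ now gives

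$$
\mathrm P\big[B,\ |\max\nolimits_SL|\le x\big]\le Cxw^{-1}\,\mathrm E\big[\mathbf 1_B\mathbf 1_{\Theta\ne\emptyset}\Gamma^3\big].\tag{2.7}
$$

For general $S$, a maximum in $[-x,x]$ cannot be attained at time $0$. Apply (2.7) to each non-empty $S\cap[2^{-k-1},2^{-k}]$, with $u=0$ and $w=2^{-k-1}$. As $L_0\le-2\lambda$, the event $\Theta\ne\emptyset$ forces

$$
\lambda\le Ce^{CM}\Big(2^{-k}+\sup_{t\le2^{-k}}(|Y_t|+|Y_t'|)\Big).
$$

The right side has $L^8$ norm $O(2^{-k/2})$, so this event has probability $O(2^{-4k})$. By the Cauchy–Schwarz inequality, (2.7) is $O(x2^{-k})$. Summing over $k\ge0$ proves the first bound.

On $\mathrm{Tie}(x,w)$ there is a multiple $u$ of $w/2$ with $t\le u\le t'-w/2$. The maxima of $L$ over $\mathcal T\cap[0,u]$ and over $S=\mathcal T\cap[u+w/2,1]$ then both lie in $[-x,x]$. Let $B$ be the event that the first one does. We have just shown that $\mathrm P[B]\le Cx$, so $\mathrm E[\mathbf 1_B\Gamma^3]\le Cx^{7/8}$ by Hölder's inequality. Apply (2.7) and sum over the $O(1/w)$ values of $u$. ∎

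An event is called *negligible* if its probability is $O(h^q)$ for every $q$, uniformly in any angle on which it depends. A union of polynomially many (in $1/h$) such events is negligible. Write $\bar R^{\,i}(t,y)$, for $i\in\{\mathrm f,1,2\}$, for the average of $R(t,y,Z_n)$ over the samples used by $\widehat g^{\,i}$. Then

$$
|\widehat g^{\,1}(0)-\widehat g^{\,2}(0)|\le2\sup_t|L_t-L_0|+\sum_{t\in\mathcal T_{2\ell}}\big(|\bar R^{1}(t,Y_t)|+|\bar R^{2}(t,Y_t)|\big).
$$

Since $\mathcal T_{2\ell}$ has $O(h^{-4})$ points and $|\chi|\le h^{-2}$, it follows that $\|G_\ell\|_{L^4}=O(h^{-6})$. Negligible events can therefore be ignored in second moments. The same bound covers any fixed number of initial levels, so **from now on $\ell$ is large**.

Let $t^*$ be the first maximiser of $L$ over $\mathcal T$, and set

$$
s=\nabla v(t^*,Y_{t^*})\cdot Y'_{t^*},\qquad \xi^i=\bar R^{\,i}(t^*,Y_{t^*}),\qquad a=5\Lambda h .
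$$

Thus $s$ is the slope of the loss along the rotation, $\xi^i$ is the inner sampling error at the maximiser, and $\xi^{\mathrm f}=(\xi^1+\xi^2)/2$.

**Lemma 2.5.** *Outside a negligible event, $M\le\ell^{2/3}$ and, for all $\theta,t,t'$,*

$$
|\partial_\theta Y_t^\theta|,\ |\partial_\theta L_t^\theta|,\ |\partial_\theta^2L_t^\theta|\le\Lambda,\tag{2.8}
$$

$$
|Y_t^\theta-Y_{t'}^\theta|,\ |L_t^\theta-L_{t'}^\theta|,\ |\partial_\theta L_t^\theta-\partial_\theta L_{t'}^\theta|\le\Lambda\max(|t-t'|^{1/2},h^2).\tag{2.9}
$$

*For each fixed $\theta$, outside a negligible event, we have for all $i$ and all $t\in\mathcal T_{2\ell}$*

$$
|\xi^i|,\ |\bar R^{\,i}(t,Y_t^\theta)|\le\Lambda h,\tag{2.10}
$$

$$
|\bar R^{\,i}(t,Y_t^\theta)-\xi^i|\le\Lambda h\Big(\big(|t-t^*|^{1/2}+|Y_t^\theta-Y_{t^*}|\big)^\beta+h\Big).\tag{2.11}
$$

*Proof.* The event $M>\ell^{2/3}$ is negligible. Outside it $e^{CM}=h^{-o(1)}$, and (2.8) follows from Assumption 2.1.

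By Kolmogorov's criterion, the Hölder constants of $Y$ and $Y'$ of order $1/2-\kappa$ have all moments for each small $\kappa>0$. They are thus at most $\Lambda^{1/4}$ outside a negligible event. Also $|t-t'|^{1/2-\kappa}\le h^{-4\kappa}\max(|t-t'|^{1/2},h^2)$. Choosing $\kappa$ with $h^{-4\kappa}=\Lambda^{1/4}$ gives (2.9).

Rosenthal's inequality [19] bounds the $L^q$ norm, $q\ge2$, of an average of $N$ independent copies of a centred variable $\zeta$ by

$$
C_q\big(N^{-1/2}\|\zeta\|_{L^2}+N^{-1+1/q}\|\zeta\|_{L^q}\big).
$$

Apply it conditionally on paths with $M\le\ell^{2/3}$, using Assumption 2.2 and $N\ge h^{-2}/2$. For all large $q$, the $L^q$ norms of the left sides of (2.10) and (2.11) are at most $C_q\Lambda^{-1/2}$ times the right sides. Markov's inequality and a union bound finish the proof. ∎

The next lemma explains why the search can keep so few candidates.

**Lemma 2.6.** *Outside a negligible event, if $|g|\le\lambda/2$, then for every $j\le2\ell$ fewer than $\Lambda^4/2$ points $t\in\mathcal T_j$ satisfy $L_t\ge g-3\Lambda2^{-j/2}$.*

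*Proof.* We may assume that $2^j\ge\Lambda^4/4$, since otherwise $\mathcal T_j$ is too small. Then $x=3\Lambda2^{-j/2}\le6/\Lambda$. Fix $c\in x\mathbb Z$ with $|c|\le\lambda/2+x$, and call $t\in\mathcal T_j$ a *visit* if $L_t\in[c-2x,c]$. At a visit $|L_t|\le\lambda$. If $c-x<g\le c$, every point counted in the lemma is a visit. There are polynomially many pairs $(j,c)$. It therefore suffices to show that it is negligible to have $g\le c$, $M\le\ell^{2/3}$ and at least $\Lambda^4/2$ visits.

Let $n=\lceil\Lambda^{5/2}\rceil+1$. A *trial* starts at a visit $t$ and ends at the point $t'$ that is $n$ places later in $\mathcal T_j$, so that $t'-t\ge\Lambda^{5/2}2^{-j}$. The first trial starts at the first visit. Each later one starts at the first visit at or after the end of its predecessor. Call a trial *admissible* if $t'$ exists, $t'-t\le1/\Lambda$ and $|Y_t|\le\ell^{2/3}$. Whether this holds is known at time $t$. On the event in question there are at least $\Lambda^{3/2}/3$ complete trials, and at most $\Lambda$ of them are longer than $1/\Lambda$. Hence at least $\Lambda$ are admissible.

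Given $\mathcal F_t$ at the start of an admissible trial, $\nabla v(t,Y_t)\cdot(Y_{t'}-Y_t)$ is centred normal. By (2.1), its standard deviation is $\varsigma\ge h^{o(1)}\sqrt{t'-t}$. By Taylor's theorem, its difference from $L_{t'}-L_t$ has conditional $L^1$ norm at most $h^{-o(1)}(t'-t)=o(\varsigma)$. With conditional probability at least $0.1$, therefore,

$$
L_{t'}-L_t\ge\varsigma/2\ge h^{o(1)}\Lambda^{5/4}2^{-j/2}>2x,
$$

in which case $g>c$. The probability that $\lfloor\Lambda\rfloor$ admissible trials occur and all end at or below $c$ is at most $0.9^{\lfloor\Lambda\rfloor}$, which is negligible. ∎

Let $[x]$ denote the truncation of $x$ to $[-\lambda/4,\lambda/4]$, and write $\mathrm{Tie}=\mathrm{Tie}(3a,h^{1/4})$. By Lemma 2.4,

$$
\mathrm P[|g|\le a]=O(\Lambda h),\qquad \mathrm P[\mathrm{Tie}]=O(\Lambda^2h^{11/8}).\tag{2.12}
$$

**Lemma 2.7** (Accuracy of the search). *Fix $\theta\in[0,3h]$ and $i\in\{\mathrm f,1,2\}$. Outside a negligible event:*

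*(a) $\big|[\widehat g^{\,i}(\theta)]-[g(\theta)]\big|\le2\Lambda h$;*

*(b) if $|g|\le a$ and $\mathrm{Tie}$ does not occur, then $|\widehat g^{\,i}(\theta)-(g+\theta s+\xi^i)|\le hb^5$.*

*Proof.* We use Lemma 2.5, and Lemma 2.6 for the path $Y^\theta$. Write $\widehat L_t=L_t^\theta+\bar R^{\,i}(t,Y_t^\theta)$ and $\widehat g=\widehat g^{\,i}(\theta)$. The search has room for at least $\Lambda^4/2$ candidates and runs for at least $2\ell-2$ stages. Let $t^\theta$ maximise $L^\theta$ over $\mathcal T$, and put $t_j=\pi_j(t^\theta)$. By (2.9),

$$
L^\theta_{t_j}\ge g(\theta)-\Lambda2^{-j/2}\qquad(j\le2\ell).\tag{2.13}
$$

(a) By (2.10), $\widehat g\le g(\theta)+\Lambda h$, which settles the case $g(\theta)<-\lambda/2$. Nothing is discarded while $2^j+1\le\Lambda^4/2$. At the last such stage, (2.13) gives $\widehat g\ge g(\theta)-3/\Lambda-\Lambda h$, which settles the case $g(\theta)>\lambda/2$.

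Now let $|g(\theta)|\le\lambda/2$. For $t\in\mathcal T_{2\ell}$, the bounds (2.10) and (2.13) show that

$$
\widehat L_t\ge\widehat L_{t_j}\quad\Longrightarrow\quad L_t^\theta\ge g(\theta)-\Lambda2^{-j/2}-2\Lambda h.\tag{2.14}
$$

If $j\le\ell$, then $h\le2^{-j/2}$, and by Lemma 2.6 fewer than $\Lambda^4/2$ points of $\mathcal T_j$ have this property. Since $t_j$ is a child of $t_{j-1}$, induction gives $t_j\in\mathcal B_j$ for all $j\le\ell$. Hence $\widehat g\ge\widehat L_{t_\ell}\ge g(\theta)-2\Lambda h$.

(b) The set $I=\{t\in\mathcal T:L_t\ge-3a\}$ contains $t^*$ and has diameter at most $h^{1/4}$. By (2.8), $|L_t^\theta-L_t|\le3\Lambda h$ for all $t$. So $|g(\theta)|\le8\Lambda h\le\lambda/2$, and for $t\in\mathcal T$

$$
L_t^\theta\ge g(\theta)-3\Lambda h\quad\Longrightarrow\quad L_t\ge g-9\Lambda h\quad\Longrightarrow\quad t\in I.\tag{2.15}
$$

Put $r=6\Lambda^2h^{1+\beta/8}$. For $t\in I$, the bounds (2.8) and (2.9) give

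$$
|L_t^\theta-L_t-\theta s|\le3\Lambda h^{9/8}+\tfrac92\Lambda h^2\le r .
$$

Both $t^*$ and $t^\theta$ lie in $I$, so $|g(\theta)-g-\theta s|\le r$. On $I$ we also have $|t-t^*|^{1/2}+|Y_t^\theta-Y_{t^*}|\le5\Lambda h^{1/8}$, and (2.11) gives

$$
|\widehat L_t-L_t^\theta-\xi^i|\le r\qquad(t\in I\cap\mathcal T_{2\ell}).\tag{2.16}
$$

The sampling error is thus almost constant on $I$, and the search can continue below the noise level. Let $J$ be the largest $j$ with $\Lambda2^{-j/2}\ge r$. Then $\ell\le J\le2\ell-2$. Suppose that $\ell\le j\le J$, $t\in\mathcal T_j$ and $\widehat L_t\ge\widehat L_{t_j}$. By (2.14) and (2.15), both $t$ and $t_j$ lie in $I$. By (2.13) and (2.16),

$$
L_t^\theta\ge g(\theta)-\Lambda2^{-j/2}-2r\ge g(\theta)-3\Lambda2^{-j/2}.
$$

Lemma 2.6 now extends the induction to $t_J\in\mathcal B_J$. As $\Lambda2^{-J/2}<2r$, we obtain $\widehat g\ge g(\theta)+\xi^i-3r$. The time returned by the search has $\widehat L_t\ge\widehat L_{t_\ell}$, so it lies in $I$, and $\widehat g\le g(\theta)+\xi^i+r$. Altogether $|\widehat g-(g+\theta s+\xi^i)|\le4r$. Finally, $4r=24h^{1+0.121\beta}\le h^{1+0.1\beta}=hb^5$. ∎

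**Lemma 2.8** (Variance with the control variate). *We have $\mathrm E[G_\ell^2]=O(h\Lambda^{-7})$.*

*Proof.* By stationarity,

$$
\mathrm E[G_\ell^2]=\frac1h\int_0^h\mathrm E[G_\ell(\theta)^2]\,\mathrm d\theta .\tag{2.17}
$$

For each $\theta\in[0,h]$, discard the negligible events of Lemmas 2.5 and 2.7 at the angles $\theta$, $\theta+\delta$ and $\theta+2\delta$. At each of these angles, $g(\cdot)$ is within $3\Lambda h$ of $g$. There are three cases.

*Far from the threshold.* If $|g|>a$, Lemma 2.7(a) shows that all the outputs have the sign of $g$. Hence $G_\ell(\theta)=0$.

*Near the threshold, with a tie.* If $|g|\le a$, Lemma 2.7(a) gives $|A|\le\Lambda h$. Since $|\chi|\le(b^2h)^{-1}$, we get $|G_\ell(\theta)|\le3\Lambda b^{-2}=3\Lambda^{21}$. By (2.12), this case contributes $O(\Lambda^{44}h^{11/8})$. That is $O(h\Lambda^{-7})$ because $h\le\Lambda^{-500}$.

*Near the threshold, without a tie.* Let $\bar D$ and $\bar A$ be defined like $D$ and $A$, with $\widehat g^{\,i}(\theta)$ replaced by the affine function $x^i(\theta)=g+\xi^i+\theta s$. Since $x^{\mathrm f}=(x^1+x^2)/2$, we have the key identity

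$$
\bar A(\theta+\delta)-\bar A(\theta)=s\int_\theta^{\theta+\delta}\bar D(u)\,\mathrm du .\tag{2.18}
$$

By Lemma 2.7(b), at $u=\theta$ and at $u=\theta+\delta$,

$$
|A(u)-\bar A(u)|\le2hb^5,\qquad |m(u+\delta)-m(u)-\delta s|\le2hb^5 .
$$

Moreover $|\bar A|\le\Lambda h$ by (2.10), and $\chi$ has Lipschitz constant $(b^2h)^{-2}$. Consequently

$$
|\Psi(u)-\bar A(u)\chi(\delta s)|\le2b^3+2\Lambda b\le4\Lambda b .
$$

As $\delta s\,\chi(\delta s)=\min(1,s^2/b^2)$, the identity (2.18) gives

$$
\Big|G_\ell(\theta)-D(\theta)+\min\Big(1,\frac{s^2}{b^2}\Big)\frac1\delta\int_\theta^{\theta+\delta}\bar D(u)\,\mathrm du\Big|\le8\Lambda b .\tag{2.19}
$$

In particular $|G_\ell(\theta)|\le3$.

Suppose also that $|s|\ge b$ and that $\theta$ is more than $\delta$ away from the zeros of the three functions $x^i$. Then $\bar D$ is constant on $[\theta,\theta+\delta]$. Since $|x^i(\theta)|>b\delta\ge hb^5$, this constant is $D(\theta)$. So (2.19) reduces to $|G_\ell(\theta)|\le8\Lambda b$. The excluded angles form a fraction at most $6\delta/h=6b$ of $[0,h]$. The third case therefore contributes to (2.17) at most

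$$
9\,\mathrm P[|g|\le a,\ |s|<b]+(54b+64\Lambda^2b^2)\,\mathrm P[|g|\le a].\tag{2.20}
$$

Given $Y$, the slope $s$ is centred normal with standard deviation $\sqrt{t^*}\,|Q^{1/2}\nabla v(t^*,Y_{t^*})|$. If $|g|\le a$, then $L_{t^*}-L_0\ge\lambda$, and (2.9) forces $\sqrt{t^*}\ge\lambda/\Lambda$. By (2.1), the event that $|g|\le a$ and this standard deviation is below $\Lambda^{-2}$ is negligible, and it depends only on $Y$. Outside it, and when $|g|\le a$, we have $\mathrm P[|s|<b\mid Y]\le\Lambda^2b$. By (2.12), the expression (2.20) is $O(\Lambda^3hb)=O(h\Lambda^{-7})$. ∎

*Proof of Theorem 2.3.* Lemma 2.7(a) applies to every search in the first step of Algorithm 2. An event that is negligible on a level $k\ge\ell/2$ is also negligible on level $\ell$.

*Bounding the work.* Outside a negligible event, a scenario that passes stage $k$ has $|g|\le9\Lambda_kh_k$. By Lemma 2.4, this has probability $O(\Lambda h_k)$. The next search, or the evaluation of $G_\ell$ when $k=\ell$, costs $O(\ell\Lambda^4h_k^{-2})$. The sum over $k$ is geometric and is $O(\ell\Lambda^5h^{-1})$. The first search costs $O(\ell\Lambda^4h^{-1})$, and so does step 3 in expectation.

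*Bounding the variance.* We have

$$
\mathrm E[\widetilde G_\ell^2]\le\mathrm E[G_\ell^2]+h^{-1}\mathrm E[G_\ell^2\mathbf 1_{Y\text{ rejected}}].
$$

Outside a negligible event, rejection at stage $k$ implies $|g|>5\Lambda_kh_k\ge a$, and then $G_\ell=0$. Lemma 2.8 completes the proof of (2.6).

*Randomising the level.* Since $\Lambda_\ell$ grows geometrically,

$$
\mathrm E[\widehat\eta^{\,2}]=\sum_\ell\frac{\mathrm E[\widetilde G_\ell^2]}{p_\ell}\le C\sum_\ell\Lambda_\ell^{-1}<\infty,\qquad
\sum_\ell p_\ell W_\ell\le C\sum_\ell(\ell+1)\Lambda_\ell^{-1}<\infty .
$$

By (2.4), $\mathrm E[\widehat\eta]=\lim_\ell\mathrm E[\mathrm H(\widehat g_\ell)]$. Lemmas 2.4 and 2.7(a) give $\mathrm P[\mathrm H(\widehat g_\ell)\ne\mathrm H(g)]=O(\Lambda h)$, so the limit is $\eta$. ∎

## 3. A Model Problem

**Problem setup.** The model problem of [11] is a delta-hedged position with a quadratic payoff and a risk horizon $\tau<1$. Monitoring it over the whole horizon, with a loss limit $c>0$, corresponds to $d=1$, $Q=1$, $\mathcal T=[0,1]$ and

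$$
F(t,y,Z)=\big(\sqrt\tau\,y+\sqrt{1-\tau t}\,Z\big)^2-1-c,\qquad v(t,y)=\tau(y^2-t)-c,
$$

where $Z$ is standard normal. The loss is not monotone in the risk factor.

**Verifying the assumptions.** Assumption 2.2 holds with $\beta=1$. If $v\ge-c/2$, then $y^2\ge c/(2\tau)$ and $|\nabla v|\ge\sqrt{2c\tau}$. So Assumption 2.1 holds with $\lambda=\min(1,c/2,\sqrt{2c\tau})$.

**Option portfolios.** European options in a Black–Scholes model, with maturities $T_i>1$ beyond the horizon, lead to finite sums

$$
F(t,y,Z)=\sum_i\varphi_i\big(u_i\cdot y+\sigma_i\sqrt{T_i-t}\,Z_i\big)-c,
$$

with $\sigma_i>0$ and standard normal $Z_i$. Suppose that each $\varphi_i$ is piecewise $C^1$ with finitely many pieces, and that $\varphi_i$ and $\varphi_i'$ grow at most exponentially. This includes calls, puts and digital options.

Differentiating the Gaussian density gives the required smoothness of $v$. Each $\varphi_i$ is the sum of a locally Lipschitz function and finitely many steps. The values of a step at $(t,y)$ and $(t',y')$ differ only when $Z_i$ lies in an interval of length $O((1+|y|+|y'|)(|t-t'|+|y-y'|))$. Hence Assumption 2.2 holds with $\beta=1/2$.

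Condition (2.1) depends on the portfolio. It holds for portfolios with negative Gamma when the limit exceeds the loss at $y=0$. To be precise, suppose that $Q$ is non-singular, that $v(t,\cdot)$ is convex as a function of the prices $(e^{y_1},\dots,e^{y_d})$, and that $v(t,0)\le-2\lambda_0<0$ for all $t$. Wherever $v\ge-\lambda_0$, convexity gives

$$
\lambda_0\le v(t,y)-v(t,0)\le\sum_k(1-e^{-y_k})\,\partial_{y_k}v(t,y)\le e^{2|y|}\,|\nabla v(t,y)| .
$$

## 4. Beyond Probabilities

For $\alpha\in(0,1)$, the VaR of the maximum loss is the value $c_\alpha$ with $\mathrm P[g\ge c_\alpha]=\alpha$. By [18], the CVaR is $f(c_\alpha)$, where

$$
f(c)=c+\alpha^{-1}\mathrm E[(g-c)^+].
$$

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and suppose that (2.1) holds whenever $t\in\mathcal T$ and $v(t,y)\ge-\lambda$.*

*(a) For every $c\ge0$, both $\mathrm P[g\ge c]$ and $\mathrm E[(g-c)^+]$ have unbiased estimators whose variance and expected work are bounded uniformly in $c$ and $\mathcal T$.*

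*(b) Suppose also that $c_\alpha\in[0,\bar c]$ and that $|\mathrm P[g\ge c]-\alpha|\ge\rho|c-c_\alpha|$ on this interval, for known $\bar c$ and $\rho>0$. Then VaR and CVaR can be computed with RMS error $\varepsilon$ for expected work $O(\varepsilon^{-2})$. The constant now also depends on $\alpha$, $\bar c$ and $\rho$.*

*Comment.* The quadratic model and the negative Gamma portfolios of Section 3 satisfy the stronger form of (2.1).

*Proof.* (a) For $c\ge0$, the function $F-c$ satisfies the hypotheses with the same constants. Theorem 2.3 gives the first estimator, and for the second we may take $c=0$. Without screening or rotation, use

$$
U_0=\widehat g_0^{\,+},\qquad U_\ell=\widehat g^{\,\mathrm f}(0)^+-\tfrac12\widehat g^{\,1}(0)^+-\tfrac12\widehat g^{\,2}(0)^+ .
$$

The work is $O((\ell+1)\Lambda^4h^{-2})$. Since $L_0<0$, the positive parts have $L^4$ norm $O(h^{-4})$, so negligible events can again be ignored.

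By (2.9), $g\le\Lambda$ outside a negligible event. The search commutes with the subtraction of a constant. We may therefore apply Lemma 2.7 and (2.12) to $F-c$ for each of the $O(1/h)$ values $c=0,2a,4a,\dots$ up to $\Lambda+a$. The union of the corresponding tie events has probability $O(\Lambda^2h^{3/8})$. Outside a negligible event, we obtain the following.

- Each $\widehat g^{\,i}(0)^+$ is within $2\Lambda h$ of $g^+$, so $|U_\ell|\le4\Lambda h$.
- If $g<-a$, then $U_\ell=0$.
- If $g>a$ and no tie event occurs, all three outputs are positive. Lemma 2.7(b) then gives $|U_\ell|\le2hb^5$.

It follows that $\mathrm E[\widehat g_\ell^{\,+}]\to\mathrm E[g^+]$ and that

$$
\mathrm E[U_\ell^2]=O\big(h^2b^{10}+\Lambda^2h^2(\Lambda h+\Lambda^2h^{3/8})\big)=O(h^2\Lambda^{-7}).
$$

Randomising the level with probabilities proportional to $h_\ell^2\Lambda_\ell^{-6}$ proves (a).

(b) Start from the interval $[0,\bar c]$ and perform $n$ steps. At step $k=0,\dots,n-1$, the current interval has length $\Delta_k=(2/3)^k\bar c$. At its midpoint, estimate $\mathrm P[g\ge c]$ to within $\rho\Delta_k/6$, with failure probability at most $4^{-(n-k)}$. By (a), a median of sample means achieves this with expected work $O((n-k)\Delta_k^{-2})$. Keep the upper two-thirds of the interval if the estimate exceeds $\alpha$, and the lower two-thirds otherwise.

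A step with an accurate estimate cannot discard $c_\alpha$. If the first failure is at step $k$, the final midpoint $\widehat c$ is still within $\Delta_k$ of $c_\alpha$. Hence

$$
\mathrm E[(\widehat c-c_\alpha)^2]\le\Delta_n^2+\sum_{k<n}4^{-(n-k)}\Delta_k^2=O(\Delta_n^2),
$$

and the total expected work is $O(\Delta_n^{-2})$. Taking $\Delta_n$ of order $\varepsilon$ gives the claim for VaR. The function $f$ has Lipschitz constant at most $1/\alpha$, and by (a) the value $f(\widehat c)$ can be estimated from $O(\varepsilon^{-2})$ fresh samples. This gives the claim for CVaR. ∎

## 5. Conclusions

For Brownian risk factors, a smooth non-degenerate loss and inner samples satisfying Assumption 2.2, the probability of breaching a limit can be estimated without bias at the cost of ordinary Monte Carlo, up to a constant. Neither the nesting, nor the discontinuity, nor the number of monitoring dates changes the order of the work. Under the further conditions of Theorem 4.1, VaR and CVaR have the same complexity.

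The results are asymptotic. The exponents in (2.2) were chosen to keep the proof short, the resulting constants are very large, and we report no numerical experiments. We also make no claim that the logarithms can be removed under the weaker assumptions of [11], where scenarios are drawn independently and inner random numbers are not shared between them.

Two extensions remain open. One is to inner samples with only a few moments. The other is to risk factors and payoffs that require time-stepping. The identity (2.4) does not depend on the model, so in both cases the main task is to prove a counterpart of Lemma 2.7(b).

## References

[1] M. Altmayer and A. Neuenkirch, *Multilevel Monte Carlo quadrature of discontinuous payoffs in the generalized Heston model using Malliavin integration by parts*, SIAM J. Financial Math., 6 (2015).

[2] R. Assaraf and M. Caffarel, *Zero-variance principle for Monte Carlo algorithms*, Phys. Rev. Lett., 83 (1999).

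[3] G. Bakshi and G. Panayotov, *First-passage probability, jump models, and intra-horizon risk*, J. Financial Economics, 95 (2010).

[4] J. Blanchet and P. W. Glynn, *Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization*, Proc. Winter Simulation Conference, 2015.

[5] M. Broadie, Y. Du and C. C. Moallemi, *Efficient risk estimation via nested sequential simulation*, Management Science, 57 (2011).

[6] M. Broadie, P. Glasserman and S. Kou, *A continuity correction for discrete barrier options*, Math. Finance, 7 (1997).

[7] K. Bujok, B. Hambly and C. Reisinger, *Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives*, Methodol. Comput. Appl. Probab., 17 (2015).

[8] J. M. Calvin, M. Hefter and A. Herzwurm, *Adaptive approximation of the minimum of Brownian motion*, J. Complexity, 39 (2017).

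[9] S. Crépey, N. Frikha, A. Louzi and J. Spence, *Adaptive multilevel stochastic approximation of the Value-at-Risk*, arXiv:2408.06531.

[10] M. B. Giles and T. Goda, *Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI*, Stat. Comput., 29 (2019).

[11] M. B. Giles and A.-L. Haji-Ali, *Multilevel nested simulation for efficient risk estimation*, SIAM/ASA J. Uncertain. Quantif., 7 (2019); arXiv:1802.05016.

[12] M. B. Giles and A.-L. Haji-Ali, *Multilevel path branching for digital options*, Ann. Appl. Probab., 34 (2024).

[13] M. B. Gordy and S. Juneja, *Nested simulation in portfolio risk measurement*, Management Science, 56 (2010).

[14] J.-B. Grill, M. Valko and R. Munos, *Optimistic optimization of a Brownian*, Advances in Neural Information Processing Systems, 2018.

[15] A.-L. Haji-Ali, J. Spence and A. Teckentrup, *Adaptive multilevel Monte Carlo for probabilities*, SIAM J. Numer. Anal., 60 (2022).

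[16] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206, Springer, 1986.

[17] C.-H. Rhee and P. W. Glynn, *Unbiased estimation with square root convergence for SDE models*, Operations Research, 63 (2015).

[18] R. T. Rockafellar and S. Uryasev, *Optimization of conditional Value-at-Risk*, J. Risk, 2 (2000).

[19] H. P. Rosenthal, *On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables*, Israel J. Math., 8 (1970).

[20] Z. Wang, V. Y. F. Tan and J. Scarlett, *Tight regret bounds for noisy optimization of a Brownian motion*, IEEE Trans. Signal Process., 70 (2022).

[21] Y. Xu and X. Wang, *Nested multilevel Monte Carlo with preintegration for efficient risk estimation*, arXiv:2604.03122, 2026.
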